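# Importance Sampling Nearly Matches Knowing the Dynamics: Policy Improvement for POMDPs with Arbitrary Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling evaluates policies in a POMDP without a model, because the dynamics cancel from every ratio. They do not cancel from the variance, so a model would seem necessary for deciding which policies to try. We show that it is worth only a logarithmic factor. Fix any dynamics and any class of $K$ stochastic policies. We compare against the best learner that is told these dynamics, runs policies from the class, and must handle every history-dependent return in $[0,1]$. If that learner needs $n$ trials to reach accuracy $\varepsilon/C$, for an absolute constant $C$, our model-free algorithm certifies accuracy $\varepsilon$ after $O((n+1/\varepsilon)\Lambda)$ trials, where $\Lambda=\log K+\log\log n$. Over $n$ trials, a variant has regret at most $O(\sqrt{\Lambda\log n})$ times the informed minimax regret, plus $O(\Lambda)$. A factor $\log K$ is necessary in the first result, and a factor $\sqrt{\log K/\log\log K}$ in the second. The upper bounds extend to finite-state controllers, with $\log K$ replaced by the number of parameters times a logarithm. The work per trial is linear in $K$.

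## 1 Introduction

An agent is given a class of policies and repeated trials in an unknown partially observable Markov decision process. It wants to find a policy that is nearly the best in the class, or to earn nearly as much as that policy while it learns. A trial run with one policy carries information about the others. How much it carries depends on the world: two policies may behave almost identically in one POMDP and share no histories in another. The best way to spend the trials therefore depends on dynamics that the agent does not know.

[Kearns et al., 1999] avoids this choice by sampling with one fixed policy, at a cost exponential in the horizon. [Shelton, 2001] allows any sequence of policies. It observes that the probability of a history splits into a world factor and an agent factor, builds a normalized estimator from the agent factor alone, and derives the variance of the estimated difference between two policies. That variance still involves the world factor. The paper closes by asking for error bounds that can be computed from the data and used for exploration.

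[Papini et al., 2019, Metelli et al., 2021] add exploration and bound the regret by divergences between the policies. [Eldowa et al., 2024] bounds the regret by the chi-squared capacity of the class and proves nearly matching lower bounds for three families of classes. [Jia et al., 2023] and [arXiv:2612.24588] study the worst case over MDPs for a given class. [Foster et al., 2022] obtains a $\log K$ dependence in general decision problems, in terms of the worst case over a convex hull of models. Guarantees for each individual world are harder to obtain. [Wagenmaker and Foster, 2023] shows that learning the best allocation of trials has a cost of its own. [Narang et al., 2024] shows that in tabular MDPs it is not enough to estimate the differences between policies.

We give a single algorithm that competes, in every POMDP and for every finite class, with the best algorithm designed for those dynamics. The comparison has two conditions: both algorithms run policies from the class, and the informed one is judged by its worst case over returns. The main idea is that the error of truncated importance sampling is itself the expectation of a bounded, computable function of the history. We pay this function to the agent as an extra return. Choosing the sampling policies then becomes a policy search of the same kind as the original one, and the same trials serve both.

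Several ingredients are borrowed. Exponential weighting with optimistic estimates comes from [Auer et al., 2002, Neu, 2015]. Truncated ratios are studied in [Ionides, 2008], and [Bottou et al., 2013] measures their bias by the shortfall of their mean. [Hazan et al., 2019, Wagenmaker and Jamieson, 2022] use the gradient of a design criterion as a reward in MDPs. Lemma 2 is Le Cam's two-point argument, applied to a learner's own sampling distribution in the manner of [Foster et al., 2021].

Section 2 develops the estimator and the algorithm. Section 3 states and proves the guarantees. Section 4 gives example worlds, including those that establish the lower bounds. Section 5 lists what remains open.

## 2 Estimators

### 2.1 Notation

Trials last $T$ steps, and the observation and action sets are finite. A history $h=(x_1,a_1,\dots,x_T,a_T)$ lists the observations and actions of one trial. A policy chooses each action at random as a function of the history so far. The return $R\in[0,1]$ is revealed when the trial ends. Superscripts index trials.

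Summing out the hidden states in the factorization of [Shelton, 2001], the probability of $h$ under policy $\pi$ is
$$p_\pi(h)=W(h)A(h,\pi).$$
Here $A(h,\pi)$ is the product of the policy's action probabilities, which the agent can compute. We call $W$ the *dynamics*. The distribution of $R$ given $h$ does not depend on $\pi$, and we write $r(h)$ for its mean.

Let $\langle g,p\rangle=\sum_h g(h)p(h)$. The class $\Pi$ contains $K$ policies. The expected return of $\pi$ is $V(\pi)=\langle r,p_\pi\rangle$, and its *gap* is $\Delta(\pi)=\max_{\pi'\in\Pi}V(\pi')-V(\pi)$. We extend $p$, $V$ and $\Delta$ linearly to mixtures of policies. The *regret* of running $\pi^1,\dots,\pi^n$ is $\sum_i\Delta(\pi^i)$. Throughout, $\varepsilon,\delta\in(0,1)$, and $C$ denotes an absolute constant. We have not tried to optimize constants.

### 2.2 The Informed Learner

An *informed learner* is told $W$ and $\Pi$ but not $r$. It selects policies from $\Pi$ adaptively, with unlimited computation. It must work for every function $r$ from histories to $[0,1]$, with Bernoulli returns. Each such $r$ arises from a POMDP with dynamics $W$, since the hidden state can record the history. We use two benchmarks, both of which depend on $W$.

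- $n^*(\varepsilon)$ is the least $n\ge1$ such that some informed learner, for every $r$, outputs a policy of gap at most $\varepsilon$ after $n$ trials with probability greater than $3/4$.
- $B^*(n)$ is the infimum over informed learners of the supremum over $r$ of the expected regret in $n$ trials.

We also define $n^*_{\rm free}(\varepsilon)$ like $n^*(\varepsilon)$, except that the trials may use policies outside $\Pi$. The output must still belong to $\Pi$.

### 2.3 Truncated Ratios

Suppose the next policy is drawn from a distribution $\lambda$ with full support on $\Pi$. The history then has distribution $\bar p=\sum_\pi\lambda_\pi p_\pi$. Define the centered sampling ratio
$$e_\pi(h)=\frac{A(h,\pi)}{\sum_{\pi'}\lambda_{\pi'}A(h,\pi')}-1,$$
with $e_\pi(h)=0$ if the denominator vanishes. It can be computed without $W$, and at every history
$$e_\pi\ge-1,\qquad \sum_\pi\lambda_\pi e_\pi=0,\qquad \bar p\,e_\pi=p_\pi-\bar p. \tag{1}$$

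For a truncation level $\tau\ge1$, set
$$c_\pi=\min(e_\pi,\tau),\qquad f_\pi=\frac{c_\pi e_\pi}{\tau}=\frac{c_\pi^2}{\tau}+(e_\pi-c_\pi),\qquad \phi=\sum_\pi\lambda_\pi f_\pi. \tag{2}$$
Both terms of $f_\pi$ are nonnegative. The first accounts for the variance of the truncated ratio and the second for its bias. We write their means as
$$F_\pi=\langle f_\pi,\bar p\rangle,\qquad F=\langle\phi,\bar p\rangle.$$

A single $f_\pi$ can be very large, but the average cannot. Since $|c_\pi|\le\tau$,
$$0\le\phi\le\sum_\pi\lambda_\pi|e_\pi|\le2 .$$
This bound allows us to treat $\phi$ as a return.

Finally, let $g_\pi=c_\pi/\tau$, so that $|g_\pi|\le1$. Equations 1 and 2 give
$$F=\sum_{\pi,\pi'}\lambda_\pi\lambda_{\pi'}\langle g_\pi,p_\pi-p_{\pi'}\rangle,\qquad \sum_\pi\lambda_\pi g_\pi^2\le\frac{\phi}{\tau}. \tag{3}$$

### 2.4 Learning Algorithm

The algorithm has a *search mode*, with $\beta=0$, and a *regret mode*, with $\beta=1$. It runs in phases $j=0,1,2,\dots$. Phase $j$ sets
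$$\tau=2^j,\qquad \ell=\ln\frac{16K(j+1)^2}{\delta},$$
resets $\lambda$ to the uniform distribution and a counter $S$ to zero, and repeats the following steps.

1. Draw a policy from $\lambda$, run it, and observe $h$ and $R$.
2. Evaluate equation 2 at $h$, and give every policy the score
$$y_\pi=(\beta R+\phi)\,c_\pi+4\Big(\frac{c_\pi^2}{\tau}-c_\pi\Big).$$
3. Add $\phi$ to $S$. Multiply each $\lambda_\pi$ by $\exp(y_\pi/(64\tau))$ and renormalize.
4. If $S>100\tau\ell$, *abandon* the phase and begin the next one.
5. In search mode, stop if the phase has reached $N=\lceil17000\,\tau\ell/\varepsilon\rceil$ trials without being abandoned.

The bracket in the score equals $f_\pi-e_\pi$, so it is a bounded and unbiased estimate of $F_\pi$. It favors policies that are currently estimated poorly. The term $\phi\,c_\pi$ favors policies that often produce the histories on which *other* policies are estimated poorly.

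### 2.5 Normalized Estimates

On stopping, search mode uses the $N$ trials of its last phase to form
$$\hat V(\pi)=\frac{\sum_iR^iw^i_\pi}{\sum_iw^i_\pi},\qquad w^i_\pi=1+c^i_\pi(h^i)=\min\Big(\frac{p_\pi(h^i)}{\bar p^{\,i}(h^i)},\,\tau+1\Big). \tag{4}$$
It outputs a maximizer of $\hat V$. Equation 4 differs from the normalized estimator of [Shelton, 2001] in two ways. The ratios are truncated, and each trial is weighted against the mixture from which it was drawn.

## 3 Estimator Properties

Let
$$\Lambda(n)=\ln\frac{16K(\log_24n)^2}{\delta}.$$
Both theorems hold for every POMDP with returns in $[0,1]$ and every class of $K$ policies. The algorithm is given neither $W$ nor the benchmarks.

**Theorem 1.** *With probability at least $1-\delta$, search mode has the following properties.*

*(a) It stops, and for all $\pi,\pi'\in\Pi$,*
$$\big|\hat V(\pi)-\hat V(\pi')-\big(V(\pi)-V(\pi')\big)\big|\le\varepsilon.$$
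*In particular, its output has gap at most $\varepsilon$.*

*(b) It uses at most $C(n+1/\varepsilon)\Lambda(n)$ trials, where $n=n^*(\varepsilon/16000)$.*

*(c) It uses at most $Cn\Lambda(n)/\varepsilon$ trials, where $n=n^*_{\rm free}(\varepsilon/16000)$.*

**Theorem 2.** *With probability at least $1-\delta$, regret mode satisfies, for all $n$ simultaneously,*
$$\sum_{i=1}^n\Delta(\pi^i)\le C\,B^*(n)\sqrt{\Lambda(n)\log_24n}+C\Lambda(n).$$

Sections 4.2 and 4.3 show that the dependence on $K$ is nearly optimal and that the factor $1/\varepsilon$ in part (c) is needed.

The proofs combine two facts. Within a phase, no policy in the class can accumulate much of the extra return $\phi$ (Lemma 1). On the other hand, if the estimates remain poor, then the policies that the informed learner runs must accumulate a great deal of it (Lemma 2 and equation 3).

### 3.1 One Phase

Write $E_i$ for the expectation given everything before trial $i$. If $Y^i$ is determined by the end of trial $i$, $\theta>0$, and $|\theta Y^i|\le1$, then with probability at least $1-e^{-\ell}$ every initial segment of the trials satisfies
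$$\sum_i(Y^i-E_iY^i)\le\theta\sum_iE_i(Y^i)^2+\frac{\ell}{\theta}. \tag{5}$$
To see this, use $e^z\le1+z+z^2$ for $|z|\le1$. It shows that $\exp\sum_i[\theta Y^i-\theta E_iY^i-\theta^2E_i(Y^i)^2]$ is a supermartingale, and the maximal inequality gives the claim.

We apply equation 5 from the start of each phase to the variables in the table. The last column follows from $c_\pi^2\le\tau f_\pi$ and $|y_\pi|\le8|c_\pi|$. The latter holds because $y_\pi=(\beta R+\phi-4+4g_\pi)c_\pi$.

| $Y$ | $\theta$ | bound on $\theta E_iY^2$ |
|---|---|---|
| $-y_\pi$ | $1/(128\tau)$ | $F_\pi/2$ |
| $\pm c_\pi$, $\pm Rc_\pi$ | $1/\tau$ | $F_\pi$ |
| $\pm\phi$ | $1/4$ | $F/2$ |
| gap of the policy run | $1$ | $\Delta(\lambda)$ |

There are at most $8K$ applications per phase, so the total failure probability is at most $\sum_j\delta/(2(j+1)^2)<\delta$. For the rest of Section 3 we assume that none of them fails.

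**Lemma 1.** *In every phase, over every initial segment of its trials, and for every $\pi\in\Pi$,*
$$\sum_i\Big[\beta\big(V(\pi)-V(\lambda^i)\big)+\langle\phi^i,p_\pi\rangle+\tfrac12F^i_\pi\Big]\le1000\,\tau\ell. \tag{6}$$
*If the phase is abandoned, then $\sum_iF^i>64\tau\ell$ over its trials.*

*Proof.* The row for $\pm\phi$ gives
$$\Big|S-\sum_iF^i\Big|\le\tfrac12\sum_iF^i+4\ell.$$
If $S>100\tau\ell$, the second claim follows. At all times $S\le100\tau\ell+2\le102\tau\ell$, and therefore
$$\sum_iF^i\le2S+8\ell\le212\tau\ell. \tag{7}$$

Consider one trial, and let $Z=\beta R+\phi\in[0,3]$. Then $y_\pi=Zc_\pi+4(f_\pi-e_\pi)$. Since $\sum_\pi\lambda_\pi c_\pi\le\sum_\pi\lambda_\pi e_\pi=0$, we have
$$\sum_\pi\lambda_\pi y_\pi\le4\phi,\qquad \sum_\pi\lambda_\pi y_\pi^2\le64\tau\phi.$$
With $\eta=1/(64\tau)$, the normalizer in step 3 therefore satisfies
$$\ln\sum_\pi\lambda_\pi e^{\eta y_\pi}\le4\eta\phi+64\eta^2\tau\phi=5\eta\phi.$$
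Each weight starts at $1/K$ and never exceeds $1$, so
$$\sum_iy^i_\pi\le5S+64\tau\ln K\le574\tau\ell. \tag{8}$$

Next we bound the mean score from below. By equation 1, $E_ie_\pi=0$, and by equation 2, $0\le e_\pi-c_\pi\le f_\pi$. Hence
$$E_iy_\pi\ge E_i[Ze_\pi]-3F_\pi+4F_\pi=\beta\big(V(\pi)-V(\lambda)\big)+\langle\phi,p_\pi\rangle-F+F_\pi.$$
The first row of the table gives
$$\sum_iE_iy^i_\pi\le\sum_iy^i_\pi+\tfrac12\sum_iF^i_\pi+128\tau\ell.$$
Combining the last two displays with equations 7 and 8 bounds the left side of equation 6 by $(212+574+128)\tau\ell$. ∎

### 3.2 Comparisons

We now prove the error bound in Theorem 1(a). Section 3.4 shows that the algorithm stops.

With $\beta=0$, equation 6 gives $\sum_iF^i_\pi\le2000\tau\ell$ for every $\pi$. Equations 1 and 2 give
$$|E_ic_\pi|\le F_\pi,\qquad \big|E_i[Rc_\pi]-\big(V(\pi)-V(\lambda)\big)\big|\le F_\pi.$$
Apply the second row of the table to the last phase, and let a bar denote the average over its $N$ trials. Both
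$$|\overline{c_\pi}|\qquad\text{and}\qquad\big|\overline{Rc_\pi}-V(\pi)+\overline{V(\lambda)}\big|$$
are at most $(2\sum_iF^i_\pi+\tau\ell)/N\le4001\tau\ell/N\le\varepsilon/4$.

The denominator in equation 4 is thus positive, and $\hat V(\pi)\in[0,1]$. Rearranging that equation gives
$$\hat V(\pi)=\overline R+\overline{Rc_\pi}-\hat V(\pi)\,\overline{c_\pi}.$$
So $\hat V(\pi)$ is within $\varepsilon/2$ of $V(\pi)+\overline R-\overline{V(\lambda)}$. The offset is the same for every policy and cancels in a comparison. ∎

### 3.3 The Informed Learner's Sampling Distribution

We need only one property of the informed learner: some distribution that it samples from can detect every difference between policies.

**Lemma 2.** *Suppose an informed learner runs $n$ trials, with any policies, and then names a mixture of policies in $\Pi$. Suppose that for every return function this mixture has gap at most $\varepsilon_0$ with probability greater than $3/4$.*

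*Fix $\kappa\in[0,1]$ and a return function $r$ with gaps $\Delta$. Let $q$ be the distribution of the history in a uniformly chosen trial of this learner when the return function is $r_0=3/8+\kappa r/4$. Then for all $\pi,\pi'\in\Pi$ and all $g$ with $|g|\le1$,*
$$\langle g,p_\pi-p_{\pi'}\rangle\le\big(16\varepsilon_0+4\kappa M\big)\Big(1+\sqrt{n\langle g^2,q\rangle}\Big),\qquad M=\max\big(\Delta(\pi),\Delta(\pi')\big).$$

*Proof.* We may divide $g$ by $\max(1,\sqrt{n\langle g^2,q\rangle})$. It then suffices to assume $n\langle g^2,q\rangle\le1$ and show that $D=\langle g,p_\pi-p_{\pi'}\rangle$ is at most $16\varepsilon_0+4\kappa M$.

Let $r_\pm=r_0\pm g/8$, which take values in $[1/4,3/4]$. Let $P_0$, $P_+$ and $P_-$ be the distributions of the learner's whole run under $r_0$, $r_+$ and $r_-$. The Kullback–Leibler divergence between Bernoulli distributions with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. By the chain rule,
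$$\mathrm{KL}(P_0\|P_\pm)\le n\langle g^2,q\rangle/12\le1/12.$$
By Pinsker's inequality, the total variation distance between $P_+$ and $P_-$ is at most $2\sqrt{1/24}<1/2$.

Let $\mu$ be the named mixture, and let $G$ be the event $\langle g,p_\mu\rangle\le\frac12\langle g,p_\pi+p_{\pi'}\rangle$. Either $P_+(G)\ge1/4$ or $P_-(G^c)\ge1/4$. On $G$, the gap of $\mu$ under $r_+$ is at least
$$\langle r_+,p_\pi-p_\mu\rangle\ge D/16-\kappa M/4.$$
On $G^c$, the same bound holds under $r_-$, by comparison with $\pi'$. In either case the event meets the event of success. So $D/16-\kappa M/4\le\varepsilon_0$. ∎

### 3.4 The Number of Trials

Call a distribution $q$ on histories an *$(\omega,n)$-design* if
$$\langle g,p_\pi-p_{\pi'}\rangle\le\omega\Big(1+\sqrt{n\langle g^2,q\rangle}\Big)\quad\text{for all }\pi,\pi'\in\Pi\text{ and all }|g|\le1.$$

**Lemma 3.** *Suppose an $(\varepsilon/1000,n)$-design $q$ exists, with $n\ge1$. Then search mode stops within $Cn\Lambda(n)/\varepsilon$ trials. If $q$ is a mixture of the distributions $p_\pi$ with $\pi\in\Pi$, it stops within $C(n+1/\varepsilon)\Lambda(n)$ trials.*

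*Proof.* Equation 3 and Jensen's inequality show that every trial has
$$F^i\le\frac{\varepsilon}{1000}\Big(1+\sqrt{n\langle\phi^i,q\rangle/\tau}\Big). \tag{9}$$
A phase contains at most $N\le18000\tau\ell/\varepsilon$ trials.

If $\tau\ge n$, then $\phi\le2$ gives $\sum_iF^i\le18(1+\sqrt2)\tau\ell<64\tau\ell$. By Lemma 1, such a phase is not abandoned.

If $q$ is a mixture from the class, we can average equation 6 over that mixture to get $\sum_i\langle\phi^i,q\rangle\le1000\tau\ell$. Summing equation 9 with the Cauchy–Schwarz inequality gives
$$\sum_iF^i\le\frac{\varepsilon}{1000}\Big(N+\sqrt{1000\,nN\ell}\Big)\le18\tau\ell+\ell\sqrt{18\,\varepsilon n\tau}.$$
This is below $64\tau\ell$ as soon as $\tau\ge\varepsilon n$.

The last phase therefore has $\tau\le2n$ in the first case and $\tau\le\max(1,2\varepsilon n)$ in the second. In both cases it has $\ell\le\Lambda(n)$. Since $\tau$ doubles, all the phases together use at most $36000\tau\ell/\varepsilon$ trials. ∎

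Lemma 2, with $\kappa=0$ and $\varepsilon_0=\varepsilon/16000$, turns an informed learner that uses $n$ trials into an $(\varepsilon/1000,n)$-design. If the learner runs only policies in $\Pi$, the design is a mixture from the class. Such a learner exists, since one can sample every policy separately. This completes the proof of Theorem 1. ∎

Lemma 3 also gives a bound in terms of variance. Let
$$v=\inf_q\max_{\pi,\pi'}\sum_h\frac{(p_\pi(h)-p_{\pi'}(h))^2}{q(h)}, \tag{10}$$
where $q$ ranges over mixtures from the class. The sum is the second-moment term in the variance formula of [Shelton, 2001] for an unnormalized difference, with the returns set to one. The Cauchy–Schwarz inequality supplies an $(\varepsilon/1000,n)$-design with $n=O(1+v/\varepsilon^2)$. Search mode thus uses $O((v/\varepsilon^2+1/\varepsilon)\Lambda(n))$ trials, although it cannot evaluate equation 10.

### 3.5 Regret

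For regret, the sampling distribution must also avoid policies with low returns. We obtain a family of such distributions by running the informed learner on copies of the true return function that are shrunk by different amounts.

*Proof of Theorem 2.* Fix $n$ and $B>B^*(n)$, and take an informed learner whose expected regret is at most $B$ for every return function. By Markov's inequality, the empirical mixture of its $n$ policies satisfies the hypothesis of Lemma 2 with $\varepsilon_0=5B/n$. Put $J=\log_24n$.

We claim that any phase abandoned within the first $n$ trials satisfies
$$\tau\ell\le210\,B\sqrt{J\ell}. \tag{11}$$
Let $U=1000\tau\ell$. If $U<B$ the claim is immediate, so assume $U\ge B$. Sums over $i$ below run over this phase. With $\beta=1$, equation 6 implies
$$\sum_i\Delta(\lambda^i)+\sum_i\langle\phi^i,p_\pi\rangle\le U+n\Delta(\pi)\quad\text{for all }\pi\in\Pi. \tag{12}$$
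Taking an optimal $\pi$ shows that $\sum_i\Delta(\lambda^i)\le U$.

For $k=0,\dots,\lceil\log_2n\rceil$, let $q_k$ be the distribution given by Lemma 2 for the true $r$ and $\kappa_k=B/(2^kU)$. There are at most $J$ of these. Each has the form $p_{\mu_k}$, where $\mu_k$ is the expected mixture of policies that the learner runs. Gaps under $r_0$ are $\kappa_k/4$ times the true gaps, so
$$n\Delta(\mu_k)\le4B/\kappa_k=4\cdot2^kU.$$
Averaging equation 12 over $\mu_k$ gives
$$\sum_i\langle\phi^i,q_k\rangle\le5\cdot2^kU. \tag{13}$$

For each trial $i$, draw $\pi$ and $\pi'$ independently from $\lambda^i$, and write $\mathbb E$ for the expectation over this pair. Let $k$ be the least index with $2^kU/n\ge\max(\Delta(\pi),\Delta(\pi'))$. It exists because $U\ge1$. For this $k$, the first factor in Lemma 2 is at most $84B/n$. By equation 3,
$$\sum_iF^i\le\frac{84B}{n}\sum_i\mathbb E\Big[1+\sqrt{n\langle(g^i_\pi)^2,q_k\rangle}\Big]. \tag{14}$$

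Minimality of $k$ gives $2^k\le1+2n(\Delta(\pi)+\Delta(\pi'))/U$, and so
$$\sum_i\mathbb E\,2^k\le n+\frac{4n}{U}\sum_i\Delta(\lambda^i)\le5n.$$
Bounding the term for the random index by the sum over all indices, and using equations 3 and 13,
$$\sum_i\mathbb E\Big[2^{-k}\langle(g^i_\pi)^2,q_k\rangle\Big]\le\sum_{k'}2^{-k'}\sum_i\frac{\langle\phi^i,q_{k'}\rangle}{\tau}\le5000J\ell.$$
The Cauchy–Schwarz inequality in equation 14 now gives
$$\sum_iF^i\le84B\big(1+\sqrt{25000J\ell}\big)\le84\cdot160\,B\sqrt{J\ell}.$$
The left side exceeds $64\tau\ell$ by Lemma 1. This proves equation 11.

It remains to add up the phases. Equation 6 with an optimal $\pi$, together with the last row of the table, bounds the regret within any phase by $2001\tau\ell$. The product $\tau\ell$ grows by a factor between 2 and 4 from one phase to the next. The total regret is therefore at most $4002\tau\ell$, evaluated at the phase containing trial $n$.

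That phase is either the first, or follows one that satisfies equation 11. An abandoned phase contains more than $\tau$ trials, because $\phi\le2$. Hence every phase reached within $n$ trials has $\ell\le\Lambda(n)$. Letting $B$ decrease to $B^*(n)$ finishes the proof. ∎

In our setting of fixed returns, the algorithm also retains the capacity bound of [Eldowa et al., 2024]. Let $\chi=\sup_\lambda\sum_\pi\lambda_\pi\langle e_\pi^2,\bar p\rangle$ be that capacity. Since $f_\pi\le e_\pi^2/\tau$, a phase abandoned within $n$ trials has $64\tau\ell<\chi n/\tau$. The regret is therefore also $O(\sqrt{\chi n\Lambda(n)}+\Lambda(n))$.

### 3.6 Adding Memory

A finite-state controller, as in [Shelton, 2001], is given by probability tables for the initial memory, the action and the next memory. The factor $A(h,\pi)$ is a sum over memory sequences of products of at most $2T+1$ table entries.

**Corollary 1.** *Let $\Pi$ consist of all controllers of a given size, with $d\ge1$ free parameters. Define the gaps, $n^*$ and $B^*$ using this whole class, and run the algorithm on a suitable grid of $K$ controllers. Each of the following holds with probability at least $1-\delta$.*

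*(a) With $\ln K=O(d\ln(2dT/\varepsilon))$, search mode finds a controller of gap at most $\varepsilon$ within $C(n+1/\varepsilon)\Lambda(n)$ trials, where $n=n^*(\varepsilon/32000)$.*

*(b) For a given $n$, the bound of Theorem 2 holds with $\ln K=O(d\ln(2dTn))$.*

*Proof.* For $\alpha\in(0,1]$, let $H=\lceil(2T+1)(d+1)/\alpha\rceil$. The grid consists of the tables whose entries are multiples of $1/H$, so $H\le K\le(H+1)^d$.

To round a controller, multiply each row by $H-d-1$ and round its entries up. A row has at most $d+1$ entries, so its total is at most $H$. Add the remainder to any entry and divide by $H$. The resulting controller $\tilde\pi$ satisfies $p_{\tilde\pi}\ge(1-\alpha)p_\pi$. The two distributions are within $\alpha$ in total variation, and their expected returns differ by at most $\alpha$.

For (a), take $\alpha=\varepsilon/2$. Lemma 2 does not require $\Pi$ to be finite, and it supplies an $(\varepsilon/2000,n)$-design $q$. Rounding the policies in this mixture gives $\tilde q\ge q/2$, which is an $(\varepsilon/2000,2n)$-design made from the grid. Apply Lemma 3 and Theorem 1(a) with accuracy $\varepsilon/2$.

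For (b), take $\alpha=1/n^2$, and let an informed learner run the rounded version of each policy it selects. This run can be coupled with the original so that they agree with probability at least $1-n\alpha$. The benchmark for the grid is therefore at most $B^*(n)+2$. Measuring regret against the whole class adds at most $n\alpha$. Since $K\ge n^2$, the term $C\Lambda(n)$ absorbs both additions. ∎

## 4 Example Worlds

### 4.1 Two Easy Problems

In the first problem the choice of sampling policy must be learned. A lock has a secret $z^*\in\{0,1\}^T$, and the agent observes whether all its actions so far have matched it. Policy $z$ plays the bits of $z$ until it observes a mismatch, and plays 0 afterwards. These $2^T$ policies produce only $T+1$ histories, so $v\le2(T+1)$ in equation 10. For constant $\varepsilon$ and $\delta$, search mode needs $O(T^2)$ trials.

Now suppose that only a complete match is rewarded and that the secret is uniformly random. A sampling policy fixed in advance matches the first $T-2$ bits with probability $2^{2-T}$. Until that happens it learns nothing about the last two, so it needs $\Omega(2^T)$ trials.

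In the second problem one policy is useful for evaluating the others. There is one step, with actions $0,\dots,m$. Policy $a$ plays $a$ with probability $m^{-1/2}$ and plays 0 otherwise. One further policy is uniform on $1,\dots,m$. Give that policy half of the weight and spread the rest evenly. Then every sum in equation 10 is at most 8, so $v\le8$. The chi-squared capacity, evaluated at the uniform mixture of the first $m$ policies, is at least $(m-1)/\sqrt m$. The capacity can thus exceed the quantity that governs our number of trials by an unbounded factor.

### 4.2 The Planted Policy Problem

Here the dynamics tell the informed learner which one of many policies behaves differently from its neighbors.

**Theorem 3.** *Let $m\ge32$ be a multiple of 16, let $t\ge1$ be an integer, and let $\rho\in(0,1/4]$. Put $k=\lceil16\rho^{-t}\rceil$. There are a class of $K=mk$ deterministic reactive policies and a family of two-step POMDPs with the following properties.*

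*(a) Every member has $B^*(n)\le C\sqrt{mn}+2\rho n$ for all $n$, and $n^*(\varepsilon)\le Cm/\varepsilon^2$ for $\varepsilon\ge4\rho$.*

*(b) Take any learner that is not told the dynamics and runs $n=mt/16$ trials with policies from the class. On some member, with probability at least $3/4$, its regret is at least $3n/8$ and its output has gap at least $3/4$.*

*Proof.* The first action is $a\in\{1,\dots,m\}$. The agent then observes a set $X\subseteq\{1,\dots,k\}$ and plays 0 or 1. The return equals this second action. Policy $(a,b)$ plays $a$, and then plays 1 exactly when $b\in X$.

In the null world, $X$ contains each element independently with probability $\rho$. World $(a^*,b^*)$ is the same, except that $b^*$ is always included after action $a^*$. These planted worlds form the family. Policy $(a^*,b^*)$ has expected return 1, and every other policy has expected return $\rho$.

(a) Two unplanted policies with the same first action are within $2\rho$ in total variation. An informed learner keeps the planted policy and one unplanted policy for each first action. For any return function, this loses at most $2\rho$. It then treats them as $m+1$ arms of a bandit. The MOSS algorithm of [Audibert and Bubeck, 2009] has expected regret $O(\sqrt{(m+1)n})$ for rewards in $[0,1]$, which gives the first bound. For the second, output the policy used in a uniformly chosen trial and apply Markov's inequality.

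(b) Generate in advance a separate sequence of sets for each first action. Let $G_a$ be the event that action $a$ is used at most $t$ times and is not the first action of the output. In the null world,
$$\frac1m\sum_aP(G_a)\ge1-\frac{n}{mt}-\frac1m\ge\frac{29}{32}.$$
The event $G_a$ depends on the sequence for $a$ only through its first $t$ sets.

Plant a uniformly random $b^*$ at $a$. The likelihood ratio of those $t$ sets with respect to the null world is
$$\frac1{k\rho^t}\,\#\{b: b\text{ belongs to all }t\text{ sets}\}.$$
Its variance in the null world is at most $1/(k\rho^t)\le1/16$, so the total variation distance is at most $1/8$. Some planted world therefore has $P(G_{a^*})\ge25/32$. On this event the output has gap $1-\rho$, and the regret is at least $(1-\rho)(n-t)\ge3n/8$. ∎

For any constant $C_0\ge1$, take $\rho=1/(8C_0)$ and $m\le k$, so that $t=\Theta(\log K)$. The informed learner reaches accuracy $1/(2C_0)$ in $O(m)$ trials. Without the dynamics, accuracy $1/2$ takes $\Omega(m\log K)$ trials. The factor $\log K$ in Theorem 1(b) is therefore necessary, whatever constant replaces 16000.

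For regret, take $\rho=t^{-1/2}$ and $t^2\le m\le k$, with $t$ large. At $n=mt/16$ we have $B^*(n)=O(n/\sqrt t)$ and $\ln K=\Theta(t\ln t)=o(n)$. The multiplier of $B^*(n)$ in Theorem 2 must therefore be $\Omega(\sqrt{\log K/\log\log K})$.

### 4.3 The Locked Door Problem

A model is worth more if it can be used to build new sampling policies.

**Theorem 4.** *For integers $m\ge8$ and $u\ge2$, there are a class of $m$ policies and a family of two-step POMDPs with the following properties. Every member has $n^*_{\rm free}(\gamma/u)\le Cm/\gamma^2$ for all $\gamma\in(0,1)$. Any learner that is not told the dynamics and runs at most $mu/4$ trials, with arbitrary policies, outputs a policy of gap $1/u$ with probability at least $1/2$ on some member.*

*Proof.* The first observation $x$ is uniform on a set of size $(mu)^2$. The first action is one of $u$ keys. A door opens if it equals $\mathrm{key}(x)$, and the second observation reports whether it did. The second action is in $\{1,\dots,m\}$. Policy $b$ tries a uniformly random key, plays $b$ if the door opens, and plays 1 otherwise. The return is 1 if the door opens and the second action is $b^*$, and is 0 otherwise. The family ranges over all key functions and all $b^*$.

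For any return function, the policies differ only on histories in which the door opens. An informed learner can always open it. It then faces a bandit with $m$ arms whose gaps are $u$ times those of the policies. The bound on $n^*_{\rm free}$ follows as in Theorem 3(a).

For the lower bound, choose the key function and $b^*$ uniformly. A first observation repeats with probability at most $1/8$. At each new observation the door opens with probability $1/u$, whatever the learner does.

Compare the real run with one in which every return is zero. The latter is independent of $b^*$, and the two agree until $b^*$ is played behind an open door. With $n\le mu/4$ trials, the probability of outputting $b^*$ is therefore at most
$$\frac18+\frac{n}{mu}+\frac1m\le\frac12.\qquad∎$$

Take $\varepsilon=1/(2u)$. For any constant $C_0\ge1$ we have $n^*_{\rm free}(\varepsilon/C_0)=O(m)$, while accuracy $\varepsilon$ without the dynamics takes $\Omega(m/\varepsilon)$ trials. The factor $1/\varepsilon$ in Theorem 1(c) cannot be removed.

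## 5 Conclusion

The agent's own action probabilities suffice to compare policies, to certify those comparisons, and to choose nearly optimal trials. When the trials use policies from the class and the return may depend arbitrarily on the history, knowing the dynamics saves a factor of about $\log K$ in the number of trials. It saves no more, apart from a constant factor in the accuracy and the lower-order terms in Theorem 1.

Three questions remain. The first is computational. The algorithm stores no past trials, and its running time is linear in their number, but every trial updates all $K$ policies. For controllers this is exponential in the number of parameters, and it would be useful to replace the update with calls to a policy optimizer. The second is whether the factor $\sqrt{\log n}$ in Theorem 2 is needed. The third concerns the benchmark, which is specific to the dynamics but takes the worst case over returns. Our results make no comparison with a learner that also knows some structure of the returns, such as their being sums of rewards on a few hidden states.
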